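# Lorentz Symmetry and Optimal Recovery for Threshold Graphs on Euclidean Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample $n$ points in the unit ball of $\mathbb R^d$, $d\ge2$, with density proportional to $(1-|x|^2)^{\nu-1/2}$, and join two of them when their inner product is at least $\tau\in(0,1)$. We determine how accurately the graph reveals the latent norms and the Gram matrix. Away from the central region of isolated nodes, the optimal error is of order $n^{-1}$ for $\nu\le1/2$, $n^{-2/(2\nu+1)}$ for $1/2<\nu<3/2$, $(n\log n)^{-1/2}$ for $\nu=3/2$, and $n^{-1/2}$ for $\nu>3/2$. These rates are attained in polynomial time, and in the last regime we also find the sharp constant. The transitions come from a hidden symmetry: the graph is invariant under a projective action of the Lorentz group. The edges determine the points to accuracy $1/n$ up to this action. The remaining unknown is a single boost, which can only be learned from the distribution of the points.

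## 1. Introduction

A basic question about a latent space model is how precisely one observed graph locates its nodes. We study it for the threshold model on the Euclidean ball of Araya Valdivia [2]. There, the norm of a latent point is estimated by inverting the degree function. That estimator is proved consistent, and simulations suggest that it converges at the parametric rate.

One might expect much more. If all the other points were known, the neighbourhood of a node would confine it to a cell of an arrangement of $n-1$ hyperplanes, whose diameter is typically of order $1/n$. We ask whether this accuracy survives when no point is known. Equivalently, can the points move together without changing the graph?

They can. Besides rotations, a $d$-dimensional family of projective maps, the Lorentz boosts, preserves every edge and non-edge while changing norms and inner products. We prove that near the true configuration there is no other deformation above the scale $1/n$. Recovery then reduces to estimating one boost. A boost displaces the boundary of the ball, so the answer depends on how the density behaves there. For uniform points the optimal error is $1/n$, the square of the error of the degree estimator.

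Spectral estimators of latent inner products were analysed on the sphere in [3]. They were later analysed in high dimension, for smooth links in [14] and for hard thresholds in [6, 12, 13]. For distance graphs in a square, Dani, Díaz, Hayes and Moore [5] reach an error $O(\sqrt{\log n/n})$ relative to the side length. None of these guarantees goes below $n^{-1/2}$. We know of no earlier optimal rate for the model of [2].

Several of our ingredients have precedents. Indefinite orthogonal groups appear as a linear non-identifiability of generalized random dot product graphs [1, 16]. Qualitative projective rigidity of sign patterns is known for limits of order types [8]. The rates $n^{-2/(2\nu+1)}$ and $(n\log n)^{-1/2}$ are classical for location families with an endpoint, when the sample itself is observed [9, 21]. Our sampling lemma adapts the symmetrization approach to cut norms of Rudelson and Vershynin [17], and our induction on scales follows Campanato's iteration from regularity theory [7]. The contribution here is to identify the symmetry, to prove rigidity modulo it with no logarithmic loss, and to show that the rates of the observed-sample problem are attainable from the graph down to $1/n$.

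### 1.1 Notation

We write $|x|$ for the Euclidean norm and $\mathbb B^d$ for the unit ball. For a family of vectors, $\|u\|_I=(n^{-1}\sum_{i\in I}|u_i|^2)^{1/2}$. For $f\in\mathbb R^n$, $|f|_1=n^{-1}\sum_i|f_i|$. Constants $c,C>0$ may change from line to line and depend on $d,\nu,\tau$ and the radii fixed below. An event holds *w.h.p.* if its probability tends to one. The notation $\xi_n=O_P(s_n)$ means that $\xi_n/s_n$ is tight. A number is *dyadic* if it is an integer power of $2$.

## 2. The threshold model on balls

The parameters $d\ge2$, $\nu>-1/2$ and $\tau\in(0,1)$ are fixed and known. Put $a=\nu+1/2$. Let $X_1,\dots,X_n$ be independent with law $\mu$, whose density on $\mathbb B^d$ is $p(x)\propto(1-|x|^2)^{a-1}$. This is the law $F_\nu$ of [2], and it is uniform for $\nu=1/2$. With $q(x,y)=\langle x,y\rangle-\tau$, we observe
$$A_{ij}=\mathbf 1\{q(X_i,X_j)\ge0\},\qquad i\ne j,$$
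and we set $\sigma_{ij}=2A_{ij}-1$.

### 2.1 The degree function

A point of norm $r>\tau$ has expected normalized degree
$$d_W(r)=c_{d,\nu}\int_{\tau/r}^1(1-u^2)^{\nu+d/2-1}\,du .$$
The estimator of [2] is $\hat r_i=d_W^{-1}(\deg(i)/(n-1))$, clipped to $[\tau,1]$. Given $X_i$ with $\tau<|X_i|<1$, the delta method shows that its error has exact order $n^{-1/2}$.

Points of norm below $\tau$ are isolated and cannot be located. We therefore fix any $\rho\in(\tau,1)$ and measure errors on $V_\rho=\{i:|X_i|\ge\rho\}$. We also fix radii
$$\tau<\rho_0<\rho<\rho_1<\rho_2<1,\qquad \rho_0\rho_1>\tau .$$
A set of nodes $I$ is *admissible* if $V_\rho\subset I\subset V_{\rho_0}$.

### 2.2 A hidden symmetry

Consider the bilinear form $\langle x,y\rangle-\tau st$ on pairs $(x,s),(y,t)\in\mathbb R^{d+1}$. It is preserved by $O(d)$ and by the *boosts*
$$g_b=\exp\begin{pmatrix}0&b\\ b^T/\tau&0\end{pmatrix},\qquad b\in\mathbb R^d .$$
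These generate a copy $\mathcal L$ of the orthochronous Lorentz group. By polar decomposition, each $g\in\mathcal L$ is uniquely and smoothly written as $g=Qg_b=g_{Qb}Q$ with $Q\in O(d)$. We call $|b|$ the *size* of $g$.

Define $gx\in\mathbb R^d$ and $\omega_g(x)\in\mathbb R$ by $g(x,1)=\omega_g(x)\,(gx,1)$. The Lie algebra acts through the vector fields
$$\mathfrak g=\{x\mapsto b+Mx-\langle b,x\rangle x/\tau\ :\ b\in\mathbb R^d,\ M^T=-M\}.$$
Let $\xi_b$ denote the field with $M=0$, and put $\Gamma(x,y)=(1-\langle x,y\rangle/\tau)(x+y)$.

**Lemma 1.** *Let $|x|,|y|\le3$, let $b,\beta$ be small, and let $g=Qg_b$. Then $\omega_g(x)=1+O(|b|)$ and*
$$q(gx,gy)=\frac{q(x,y)}{\omega_g(x)\omega_g(y)},\tag{1}$$
$$\langle gx,gy\rangle=\langle x,y\rangle+\langle b,\Gamma(x,y)\rangle+O(|b|^2),\tag{2}$$
$$g_bg_\beta=Q'g_{\beta'},\qquad Q'\in O(d),\quad\beta'=b+\beta+O(|b|^2+|\beta|^2).\tag{3}$$

By (1), the configurations $(X_i)$ and $(gX_i)$ have the same graph. By (2), their Gram matrices differ at first order. We will need an approximate version of having the same graph.

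**Definition 2.** A family $(Y_i)_{i\in I}$ is an *$\eta$-realization* if $\sigma_{ij}\,q(Y_i,Y_j)\ge-\eta$ for all distinct $i,j\in I$.

## 3. Main results

For estimators $\hat s_i$ of the norms and $\hat G_{ij}$ of the inner products, define
$$E_{\rm norm}^2=\frac1n\sum_{i\in V_\rho}(\hat s_i-|X_i|)^2,\qquad E_{\rm Gram}^2=\frac1{n^2}\sum_{i\ne j\in V_\rho}(\hat G_{ij}-\langle X_i,X_j\rangle)^2 .$$
The optimal rate is
$$r_n=\begin{cases}n^{-1},&-1/2<\nu\le1/2,\\ n^{-2/(2\nu+1)},&1/2<\nu<3/2,\\ (n\log n)^{-1/2},&\nu=3/2,\\ n^{-1/2},&\nu>3/2.\end{cases}$$

**Theorem 3.**

*(i) There is a polynomial-time estimator $(\hat X_i)$ such that $\|\hat X-QX\|_{V_\rho}=O_P(r_n)$ for some random $Q\in O(d)$. Its norms and inner products satisfy $E_{\rm norm},E_{\rm Gram}=O_P(r_n)$. If $\nu>1/2$, then also $\max_{i\in V_\rho}|\hat X_i-QX_i|=O_P(r_n)$.*

*(ii) Let $\vartheta$ be $|X_1|$ or $\langle X_1,X_2\rangle$. For every $\alpha>0$ there is $c>0$ such that*
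$$\limsup_{n\to\infty}\ \sup_T\ \mathbb P\big(|T(A)-\vartheta|\le c\,r_n\big)\le\alpha,$$
*where $T$ ranges over all estimators. The same holds with $E_{\rm norm}$ or $E_{\rm Gram}$ in place of $|T(A)-\vartheta|$.*

The degree estimator therefore has the optimal rate exactly when $\nu>3/2$. Modulo the Lorentz group, the dependence of the rate on $\nu$ disappears.

**Theorem 4.** *There are $\kappa\in(0,1/8]$ and a polynomial-time procedure returning a set $I$, admissible w.h.p., and points $(Y_i)_{i\in I}$ with the following property. For each fixed $k\ge3$, one can write $Y_i=g\tilde X_i$, where $g\in\mathcal L$ has size at most $n^{-\kappa}$ w.h.p. and*
$$\|\tilde X-X\|_I=O_P(1/n),\qquad\max_{i\in I}|\tilde X_i-X_i|=O_P(n^{-k/(k+1)}).$$

In the parametric regime we can identify the error itself. Define
$$S(r)=\frac1\tau\Big((2\nu-1)\frac{r^2-\tau}{1-r^2}-d-1\Big),\qquad\mathcal I_s=\frac1d\int_{|x|>s}|x|^2S(|x|)^2\,d\mu(x).$$

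**Theorem 5.** *Let $\nu>3/2$.*

*(i) The estimator of Theorem 3 satisfies*
$$\langle\hat X_i,\hat X_j\rangle=\langle X_i,X_j\rangle+n^{-1/2}\langle\zeta_n,\Gamma(X_i,X_j)\rangle+R_{ij},$$
*where $\zeta_n\Rightarrow N(0,\mathcal I_\rho^{-1}\mathrm{Id})$ and $n^{-2}\sum_{i,j\in V_\rho}R_{ij}^2=O_P(n^{-2})$.*

*(ii) Let $\zeta\sim N(0,\mathcal I_\tau^{-1}\mathrm{Id})$ be independent of the points. For all estimators $T=T_n(A)$ and all $t>0$,*
$$\limsup_n\mathbb P\big(\sqrt n\,|T-\langle X_1,X_2\rangle|\le t;\ 1,2\in V_\rho\big)\le\mathbb P\big(|\langle\zeta,\Gamma(X_1,X_2)\rangle|\le t;\ 1,2\in V_\rho\big).$$

The estimator may be run with any cutoff in $(\tau,\rho]$, so the constant $\mathcal I_\tau^{-1}$ is sharp. To first order, the errors in all entries of the Gram matrix come from one Gaussian vector in $\mathbb R^d$.

## 4. Rigidity and harmonic analysis near the threshold

The informative pairs are those whose inner product is close to $\tau$. Let
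$$D=\{\rho_0\le|x|\le1\},\qquad\Omega=\{\rho_1<|x|<\rho_2\},\qquad H_x=\{y:q(x,y)=0\}.$$
Nodes with $X_j\in\Omega$ are called *anchors*. They belong to every admissible set. All $L^2$ spaces on subsets of the ball use the measure $\mu$.

### 4.1 Slab operators

**Lemma 6.** *(a) Let $r,|y|\le1$ with $r|y|\ge\rho_0\rho_1$, and let $\theta$ be uniform on the unit sphere. Then $\mathbb P(|q(r\theta,y)|\le t)\le Ct$ for all $t>0$.*

*(b) There is $c_0\in(0,1)$ such that, for all $x\in D$, unit vectors $e$ and $0<t\le c_0$,*
$$\mu\{y\in\Omega:\ |q(x,y)|\le t,\ \operatorname{sgn}(q(x,y))\langle e,y\rangle\le-2c_0\}\ge2c_0t .$$

Define kernels on $D\times\Omega$, extended by zero elsewhere, by
$$k_t^+=\frac1{2t}\mathbf 1\{|q|\le t\},\qquad k_t^-=\operatorname{sgn}(q)\,k_t^+ .$$
By Lemma 6(a), the row and column integrals of $k_t^+$ are bounded uniformly in $t$. As $t\to0$, the measure $k_t^+\,d\mu\,d\mu$ on $\Omega^2$ converges to the symmetric measure
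$$\mathfrak m(dx,dy)=\mu(dx)\,\frac{p(y)}{|x|}\,\mathrm{vol}_{H_x\cap\Omega}(dy).$$
Let $k_0^+$ be the operator on $L^2(\Omega)$ given by $\langle f,k_0^+h\rangle=\int f(x)h(y)\,d\mathfrak m$.

**Lemma 7.** *For each $\lambda>0$ there are $t_\lambda>0$ and a bounded kernel $K_\lambda$ on $D\times\Omega$, Lipschitz on $\Omega^2$, such that*
$$\|k_t^+-K_\lambda\|_{op}\le\lambda,\qquad\|k_t^-\|_{op}\le\lambda\qquad(0<t\le t_\lambda).$$
*On $L^2(\Omega)$ we also have $\|k_0^+-K_\lambda\|_{op}\le\lambda$. In particular, $k_0^+$ is compact.*

A displacement field $u$ changes $q$ to first order by $F_u(x,y)=\langle u(x),y\rangle+\langle x,u(y)\rangle$. The next lemma is an analogue of Korn's inequality.

**Lemma 8.** *For every $u\in L^2(\Omega;\mathbb R^d)$, $\ \min_{\xi\in\mathfrak g}\|u-\xi\|^2_{L^2(\Omega)}\le C\int F_u^2\,d\mathfrak m$.*

### 4.2 Sampling

We will use slabs of width $t$ of order $1/n$, which contain a bounded expected number of points. The following estimate remains useful at that scale.

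**Lemma 9.** *Let $\lambda,B>0$ and $nt\ge1$. Let $U$ be a kernel on $\mathbb B^d\times\mathbb B^d$ with $\|U\|_{op}\le\lambda$. Suppose that $|U|$ and all row and column integrals of $U^2$ are at most $B/t$. Then there is a random variable $Z\ge0$ with $\mathbb EZ\le Ce^{-cnt}$ such that, for all $f,h\in[-1,1]^n$,*
$$\frac1{n^2}\Big|\sum_{i\ne j}f_ih_jU(X_i,X_j)\Big|\le8\lambda(|f|_1+|h|_1)+Z .$$
*Here $c,C$ depend only on $\lambda$ and $B$.*

### 4.3 The rigidity theorem

**Theorem 10.** *Fix $\alpha\in(0,1)$ and $k\ge3$. There are $\varepsilon_*,C>0$ such that, for large $n$, the following holds with probability at least $1-\alpha$. For every admissible $I$, every $\eta\in[0,1]$ and $\varepsilon\in(0,\varepsilon_*]$, and every $\eta$-realization with $\max_{i\in I}|Y_i-X_i|\le\varepsilon$, there is $g\in\mathcal L$ with $\|g-\mathrm{Id}\|\le C\varepsilon$ and*
$$\|gY-X\|_I\le C(\eta+1/n),\qquad\max_{i\in I}|gY_i-X_i|\le C(\eta+1/n)^{k/(k+1)} .$$

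The proof is an induction on scales. Each nearly tied pair imposes a one-sided constraint on the displacement. Since $k_t^-$ is small, constraints of the two signs are well mixed, and together they force $F_u\approx0$. Lemma 8 then supplies a Lorentz map that halves the error of most nodes.

## 5. The estimator

The procedure uses matrix products, linear programs and searches over sets of polynomial size. Its tuning constants depend only on $d,\nu,\tau,\rho$. If a step is undefined, it returns zero. It also returns $\hat X_i=0$ for $i\notin I$.

### 5.1 A spectral start

Let $I=\{i:\hat r_i\ge(\rho_0+\rho)/2\}$. Put $w_0(u)=\mathbb P(\theta_1\ge u)$ for $\theta$ uniform on the sphere, and remove the radial part of the adjacency matrix by setting
$$\hat P_{ij}=A_{ij}-w_0\big(\tau/(\hat r_i\hat r_j)\big),\qquad A_{ii}=0 .$$
Let $\hat M=\hat P^{\lceil c\log n\rceil}$ for a small constant $c$, and let $\hat c_{ij}=\hat M_{ij}/(\hat M_{ii}\hat M_{jj})^{1/2}$. Choose $i_1,\dots,i_d\in I$ so that the matrix $(\hat c_{i_li_m})$ is closest to the identity. Set $Y_i^0=\hat r_i\,(\hat c_{ii_1},\dots,\hat c_{ii_d})$.

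**Proposition 11.** *For some $\kappa\in(0,1/8]$, w.h.p. $I$ is admissible and $\max_{i\in I}|Y_i^0-QX_i|\le n^{-2\kappa}$ for some $Q\in O(d)$.*

**Remark.** The Gram matrix theorem of [2] assumes a Sobolev-regular link and does not cover the threshold. We also do not use the diagonalization by orthogonal polynomials given there. It would make constants eigenfunctions, whereas $d_W$ is not constant. The Funk–Hecke formula on the ball requires one argument to lie on the unit sphere.

### 5.2 Fitting the edges

Set $\varepsilon_0=n^{-2\kappa}$ and $\varepsilon_{m+1}=\varepsilon_m^{4/3}$. Given $Y^m$, let $Y^{m+1}$ be any solution $Y$ of
$$\|Y_i-Y_i^m\|_\infty\le\varepsilon_m,\qquad\sigma_{ij}\big[q(Y_i,Y_j)-\langle Y_i-Y_i^m,Y_j-Y_j^m\rangle\big]\ge-\varepsilon_m^2\quad(i\ne j\in I).\tag{4}$$
The quadratic terms cancel, so this is a linear program. Stop after solving the first program with $\varepsilon_m\le n^{-1/2}$. Its solution is the configuration $Y$ of Theorem 4.

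### 5.3 Finding the boost

**Case $\nu\ge3/2$.** Let $\epsilon=n^{-\kappa/6}$. Take a smooth cutoff $0\le\chi\le1$, supported in $[\rho+\epsilon,1-\epsilon]$ and equal to one on $[\rho+2\epsilon,1-2\epsilon]$, with $|\chi^{(j)}|\le C\epsilon^{-j}$ for $j\le2$. Put
$$\psi(x)=x\,\chi(|x|)S(|x|),\qquad J=\frac1d\int|x|^2\chi(|x|)S(|x|)^2\,d\mu .$$
Replace $Y$ by $g_bY$, where $b=(nJ)^{-1}\sum_{i\in I}\psi(Y_i)$. Perform this scoring step $\lceil1/\kappa\rceil+1$ times and call the result $\hat X$.

**Case $\nu<3/2$.** Here the boost is determined by the points nearest the boundary. We split the sample to control the errors of those particular points. Let $\mathcal B=\{b\in n^{-1}\mathbb Z^d:|b|\le3n^{-\kappa}\}$, and fix a polytope $\Pi$ with $\frac32\mathbb B^d\subset\Pi\subset2\mathbb B^d$.

1. Apply Sections 5.1 and 5.2 to the graph on the first $n_1=\lceil n/2\rceil$ nodes, obtaining $(Y_j')_{j\in I'}$.
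2. Let $V''$ consist of the next $\lceil r_n^{-a}/3\rceil$ nodes. For $i\in V''$, let $Z_i$ minimize $\sum_{j\in I'}(-\sigma_{ij}\,q(z,Y_j'))_+$ over $z\in\Pi$.
3. Let $b'\in\mathcal B$ minimize $\max\{|g_bZ_i|:i\in V'',\ \hat r_i\ge\rho_2\}$.
4. Let $\hat b\in\mathcal B$ minimize $\sum_{j\in I\cap I'}(|g_bY_j|^2-|g_{b'}Y_j'|^2)^2$, and set $\hat X=g_{\hat b}Y$.

**Proposition 12.** *In both cases $\hat X_i=Qg_\beta\tilde X_i$ for $i\in I$, with $\tilde X$ as in Theorem 4, $Q\in O(d)$ and $|\beta|=O_P(r_n)$. If $\nu>3/2$, then $\sqrt n\,\beta\Rightarrow N(0,\mathcal I_\rho^{-1}\mathrm{Id})$.*

## 6. Conclusions and future work

Recovery in the threshold model separates into two problems. The edges fix a Lorentz orbit to accuracy $1/n$, and the law of the points selects a position on that orbit. The slower of the two sets the rate. The transition at $\nu=1/2$ is where the second problem becomes the slower one. The transition at $\nu=3/2$ is where its Fisher information becomes finite.

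Three questions remain open. The first is adaptation to unknown $\nu$ and $\tau$. The second is the error for nodes whose norm approaches $\tau$ as $n$ grows. The third is whether a version of Theorem 10 holds for realizations that are not assumed close to the truth.

## Appendix A. Useful results

**(A1) Contraction with a penalty** [11, 15]. Let $\phi$ be $1$-Lipschitz, let $\epsilon_j$ be independent uniform signs, and let $G,z_j$ be bounded real functions of an index $f$. Then
$$\mathbb E\sup_f\Big\{\sum_j\epsilon_j\phi(z_j(f))-G(f)\Big\}\le\mathbb E\sup_f\Big\{\sum_j\epsilon_jz_j(f)-G(f)\Big\}.$$

**(A2) Fourier slice identity** [19]. Let $f\in L^2(\mathbb R^d)$ have compact support, and let $\mathcal Rf(\theta,s)$ be its integral over $\{y:\langle\theta,y\rangle=s\}$. The Fourier transform of $\mathcal Rf(\theta,\cdot)$ at $z$ is $\hat f(z\theta)$. By Plancherel's theorem and polar coordinates, the part of $\mathcal Rf$ at frequencies $|z|>N$ has $L^2(d\theta\,ds)$ norm at most $CN^{-(d-1)/2}\|f\|_2$.

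**(A3) Spherical caps** [4]. For $0<u<1$, the kernel $\mathbf 1\{\langle\theta,\theta'\rangle\ge u\}$ acts on spherical harmonics of degree $l$ as a scalar $w_l(u)$. The Funk–Hecke and Rodrigues formulas give $w_1(u)>0$ and
$$w_l(u)=w_1(u)\,G_{l-1}^{d/2}(u)/G_{l-1}^{d/2}(1)\qquad(l\ge1),$$
where $G^{d/2}_{l-1}$ is the Gegenbauer polynomial. In particular $|w_l(u)|<w_1(u)$ for $l\ge2$. For $u\ge1$, all $w_l(u)$ vanish.

**(A4) Jentzsch's theorem** [18]. For a compact self-adjoint integral operator with an almost everywhere positive kernel, the norm is a simple eigenvalue with a positive eigenfunction.

**(A5) A local Bayes bound.** Let $(P_b)$ be differentiable in quadratic mean at $0\in\mathbb R^d$, with information $\mathcal I\,\mathrm{Id}$ and $\mathcal I>0$. For real statistics $T_n$, $w\in\mathbb R^d$ and $t,v>0$,
$$\limsup_n\int P_{\beta/\sqrt n}^{\otimes n}\big(|T_n+\langle\beta,w\rangle|\le t\big)\,N(0,v\,\mathrm{Id})(d\beta)\le\mathbb P(|\langle\zeta,w\rangle|\le t),$$
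where $\zeta\sim N(0,(\mathcal I+1/v)^{-1}\mathrm{Id})$. Indeed, by Prohorov's theorem and Le Cam's third lemma, any subsequence has a further one along which $\arctan T_n$ converges in law for every $\beta$. By [20, Thm. 7.10], the limit is a randomized statistic of the Gaussian shift experiment. There the posterior covariance is $(\mathcal I+1/v)^{-1}\mathrm{Id}$, and Anderson's lemma gives the bound.

## Appendix B. Proofs

**Proof of Lemma 1.** Identity (1) expresses the invariance of the bilinear form at $(x,1)$ and $(y,1)$. Expanding the exponential gives $\omega_g=1+O(|b|)$ and $g_bx=x+\xi_b(x)+O(|b|^2)$, hence (2). Formula (3) is the first-order expansion of the polar decomposition at the identity. ∎

**Proof of Lemma 6.** For (a), note that $\tau/(r|y|)\le\tau/(\rho_0\rho_1)<1$, and that $\theta_1$ has a bounded density on compact subsets of $(-1,1)$.

For (b), the hyperplane $H_x$ lies at distance $\tau/|x|\in(0,\rho_1)$ from the origin. Thus $H_x\cap\Omega$ is nonempty, relatively open, and spans $\mathbb R^d$. Choose $y_0$ in it with $\langle e,y_0\rangle\ne0$. A small ball around $y_0$ meets each half-slab $\{0<\pm q(x,\cdot)\le t\}$ in measure at least $ct$ for small $t$. One of the two has the required sign. The same ball works in a neighbourhood of $(x,e)$, and compactness gives a uniform constant. ∎

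**Proof of Lemma 7.** By Lemma 6(a) and Schur's test, the restriction of $k_t^\pm$ to $|x|>\rho'$ has norm at most $C\mu(|x|>\rho')^{1/2}$. Choose $\rho'\in(\rho_2,1)$ to make this at most $\lambda/3$, and set $K_\lambda=0$ there. On the rest of $D$ the density $p$ is bounded.

For $h\in L^2(\Omega)$, put $f=hp\mathbf 1_\Omega$. Then
$$k_t^+h(r\theta)=\frac1{2r}\int_{-1}^1\mathcal Rf\Big(\theta,\frac{\tau+tv}r\Big)dv .$$
This also holds for $t=0$. The formula for $k_t^-$ has an extra factor $\operatorname{sgn}v$. For $t\le\tau/2$, the maps $r\mapsto(\tau+tv)/r$ are uniformly bi-Lipschitz on $[\rho_0,1]$. By (A2) and Minkowski's inequality, frequencies above a large $N$ contribute an operator of norm at most $\lambda/3$, uniformly in such $t$.

The remaining part of $\mathcal Rf(\theta,s)$ is $\int f(y)\,D_N(s-\langle\theta,y\rangle)\,dy$, where $D_N(z)=\sin(Nz)/(\pi z)$. As $t\to0$, the corresponding kernels converge uniformly. For $k_t^-$ the limit is zero. For $k_t^+$ it is $K_\lambda(r\theta,y):=r^{-1}D_N(\tau/r-\langle\theta,y\rangle)$. ∎

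**Proof of Lemma 8.** By symmetry of $\mathfrak m$,
$$\int F_u^2\,d\mathfrak m=2\int\langle u(x),y\rangle^2\,d\mathfrak m+2\int\langle u(x),y\rangle\langle x,u(y)\rangle\,d\mathfrak m .$$
The first form lies between $c\|u\|^2$ and $C\|u\|^2$, by Lemma 6 with $t\to0$. The second is compact, by Lemma 7. Their sum is a nonnegative Fredholm form, so it is coercive on the orthogonal complement of its kernel. It remains to show that this kernel lies in $\mathfrak g$.

Suppose $F_u=0$ $\mathfrak m$-almost everywhere. Use the coordinates $(\theta,y)$, with $x=\tau\theta/s$ and $s=\langle\theta,y\rangle$. In them, $\mathfrak m$ is equivalent to $d\theta\,dy$ on the open set $\{y\in\Omega,\ \tau/\rho_2<s<\tau/\rho_1\}$. Since $\rho_1^2>\tau$, each $y_0\in\Omega$ lies in a ball $U$ such that this set contains $\Theta\times U$, for some nonempty open $\Theta$. There,
$$\langle\theta,u(y)\rangle=-\frac s\tau\big\langle u(\tau\theta/s),y\big\rangle .$$
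The right side is affine on each hyperplane orthogonal to $\theta$. Hence, for $\varphi\in C_c^\infty(U)$ and almost every $\theta\in\Theta$,
$$\Big\langle\theta,\int u\,\partial_v^2\varphi\,dy\Big\rangle=0\qquad\text{for all }v\perp\theta .$$
Substituting $v=|\theta|^2w-\langle w,\theta\rangle\theta$ makes the left side a homogeneous polynomial in $\theta$. So the identity holds for all orthogonal pairs $\theta,v$.

After mollification we may assume $u$ is smooth, with $D^2u(y)[v,v]$ parallel to $v$ for every $v$. A quadratic map $B$ with $v_iB_j(v)=v_jB_i(v)$ has the form $B(v)=2\langle\ell,v\rangle v$, because $v_j$ divides $B_j$. Therefore
$$\partial_j\partial_ku_i=\delta_{ij}\ell_k+\delta_{ik}\ell_j$$
for a smooth field $\ell$. Equality of mixed third derivatives gives $\partial_m\ell_m=0$, and $2\partial_m\ell_k=\partial_k\ell_m$ for all $k\ne m$. So $\ell$ is constant and
$$u(y)=b+My+\langle\ell,y\rangle y .$$
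Such fields form a finite-dimensional space, so the conclusion survives removal of the mollification. As $\Omega$ is connected, one such formula holds on all of $\Omega$.

The equation now reads $\langle b+\tau\ell,x+y\rangle+\langle(M+M^T)x,y\rangle=0$ on $\{q=0\}\cap\Omega^2$. Replacing $(x,y)$ by $(-x,-y)$ shows that both terms vanish. Rotating $(x,y)$ gives $\ell=-b/\tau$. Since $H_x\cap\Omega$ spans $\mathbb R^d$, also $M+M^T=0$. ∎

**Proof of Lemma 9.** For measures $\pi,\pi'$ of mass at most one, define
$$\Psi_{\lambda_1,\lambda_2}(\pi,\pi')=\sup_{|f|,|h|\le1}\Big\{\iint fUh\,d\pi\,d\pi'-\lambda_1\int|f|\,d\pi-\lambda_2\int|h|\,d\pi'\Big\}\ge0 .$$
Put $\phi(z)=(|z|-\lambda_2)_+$ and $U_f(y)=\int f(x)U(x,y)\,d\pi(x)$. Optimizing over $h$ turns this into $\sup_f\{\int\phi(U_f)\,d\pi'-\lambda_1\int|f|\,d\pi\}$.

Let $\mu_V=n^{-1}\sum_{j\in V}\delta_{X_j}$ and fix $\pi$. Since $\phi\ge0$, symmetrization followed by (A1) gives
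$$\begin{aligned}\mathbb E\Psi_{\lambda_1+\lambda,\lambda_2}(\pi,\mu_V)-\Psi_{\lambda_1,\lambda_2}(\pi,\mu)&\le\mathbb E\sup_f\Big\{\frac2n\sum_{j\in V}\epsilon_j\phi(U_f(X_j))-\lambda\int|f|\,d\pi\Big\}\\&\le\int\mathbb E\Big(\Big|\frac2n\sum_{j\in V}\epsilon_jU(x,X_j)\Big|-\lambda\Big)_+d\pi(x).\end{aligned}$$
By Bernstein's inequality, $|n^{-1}\sum_j\epsilon_jU(x,X_j)|$ exceeds $z$ with probability at most $2\exp(-ntz^2/(2B(1+z)))$. The last integral is thus at most $Ce^{-cnt}$. Applying this bound once in each variable,
$$\mathbb E\Psi_{2\lambda,2\lambda}(\mu_{V^c},\mu_V)\le\Psi_{\lambda,\lambda}(\mu,\mu)+2Ce^{-cnt}.$$
Moreover $\Psi_{\lambda,\lambda}(\mu,\mu)=0$, since $\|f\|_2\|h\|_2\le\|f\|_1+\|h\|_1$ when $|f|,|h|\le1$.

Finally, a sum over $i\ne j$ is four times the average, over all $V\subset\{1,\dots,n\}$, of the sum over $i\notin V$, $j\in V$. Take $Z$ to be four times the average of $\Psi_{2\lambda,2\lambda}(\mu_{V^c},\mu_V)$. ∎

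**Proof of Theorem 10.** Fix a dyadic $L\ge5/c_0$. Two small constants $\gamma\le1$ and $\delta\le1/(2L)$, the latter dyadic, will be chosen in Step 4. Put $\lambda=c_0\gamma/64$ and $t_0=\min(c_0,t_\lambda,t_\delta)$. In Steps 2 and 3, the constants $C,C_1,C_2,C_3$ do not depend on $\gamma$ or $\delta$.

*Step 1: the good event.* Call $x\in D$ *$t$-regular* if, for every $u\in\mathbb R^d$, at least $c_0nt$ anchors $j$ with $X_j\ne x$ satisfy
$$|q(x,X_j)|\le t,\qquad\operatorname{sgn}(q(x,X_j))\langle u,X_j\rangle\le-c_0|u| .$$
We call these anchors *witnesses* for $(x,u)$. Let $t\le c_0$. Lemma 6(b), a $c_0$-net of directions and Chernoff's bound show that a given $x$, or a sample point in $D$, is irregular with probability at most $Ce^{-cnt}$.

For $1/n\le t\le t_0$, each of the following has expectation at most $Ce^{-cnt}$:

- the fraction of nodes in $D$ that are not $t$-regular;
- the remainders $Z$ of Lemma 9 for $k_t^+-K_\lambda$, $k_t^+-K_\delta$ and $k_t^-$, with the norm bounds $\lambda,\delta,\delta$ respectively;
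- the excess degree $n^{-1}\sum_i\big(n^{-1}\sum_{j\ne i}k_t^+(X_i,X_j)-C_1\big)_+$, where $C_1$ is twice the bound on the row integrals.

The last claim is Bernstein's inequality. By Markov's inequality there is $c_1>0$ such that, for large $C_*$, with probability at least $1-\alpha/2$, all these quantities are at most $z(t):=e^{-c_1nt}$ for every dyadic $t\in[C_*/n,t_0]$.

The empirical measure converges to the atomless measure $\mu$ in Wasserstein distance, and $\mu(\partial\Omega)=0$. So there are maps $\iota:\mathbb B^d\to\{1,\dots,n\}$, with fibres of measure $1/n$, such that
$$\int\big(|X_{\iota(x)}-x|+|\mathbf 1_\Omega(X_{\iota(x)})-\mathbf 1_\Omega(x)|\big)\,d\mu(x)=o(1)\tag{5}$$
w.h.p. We work on the intersection of these events. The rest of the proof is deterministic.

In Steps 2 and 3, $Y$ is any $2\eta$-realization with $|Y_i|\le2$, and $u_i=Y_i-X_i$. Let $N(t)=n^{-1}\#\{i\in I:|u_i|>t\}$, and let $N_\Omega(t)$ be the same count restricted to anchors. Put $t_*=\max(2\eta,C_*/n)$.

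*Step 2: a large error forces many smaller ones.* Let $t\in[t_*,t_0]$ be dyadic. Suppose $X_i$ is $t$-regular and $|u_i|>Lt$. A witness $j$ for $(X_i,u_i)$ with $|u_j|\le t$ would give
$$\sigma_{ij}q(Y_i,Y_j)=|q(X_i,X_j)|+\sigma_{ij}\langle u_i,X_j\rangle+\sigma_{ij}\langle Y_i,u_j\rangle\le t-c_0Lt+2t<-2\eta,$$
which is impossible. Hence
$$\text{at least }c_0nt\text{ anchors }j\ne i\text{ have }|q(X_i,X_j)|\le t\text{ and }|u_j|>t.\tag{6}$$
Let $f$ be the indicator of such nodes $i$, and $h$ the indicator of anchors with $|u_j|>t$. By (6) and Lemma 9,
$$\frac{c_0}2|f|_1\le\frac1{n^2}\sum_{i\ne j}f_ih_jk_t^+(X_i,X_j)\le\|K_\lambda\|_\infty|f|_1|h|_1+8\lambda(|f|_1+|h|_1)+z(t).$$
Put $\delta_\gamma=c_0/(8+8\|K_\lambda\|_\infty)$ and $C_3=1+4/c_0$. Absorbing the terms in $|f|_1$ and adding the irregular nodes, we obtain
$$N_\Omega(t)\le\delta_\gamma\quad\Longrightarrow\quad N(Lt)\le\gamma N_\Omega(t)+C_3z(t).\tag{7}$$

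*Step 3: a Lorentz correction.* Suppose $s\le\min(\delta,t_0)$ is dyadic and sufficiently small, $t:=\delta s\ge t_*$, and $N(s)\le\delta$. Take $C_*$ large enough that $z(t)\le\delta$. For each anchor put
$$\chi_i=\mathbf 1\{|u_i|>s\},\qquad v_i=(1-\chi_i)u_i/s,$$
and put $v_i=0$ for other nodes. Let $F_{ij}=\langle v_i,X_j\rangle+\langle X_i,v_j\rangle$, so that $|F_{ij}|\le2$.

Consider distinct anchors with $|q(X_i,X_j)|\le t$. If $\chi_i=\chi_j=0$, then $-2\eta\le t+s\sigma_{ij}F_{ij}+s^2$, so $\sigma_{ij}F_{ij}\ge-3\delta$. In all cases, therefore,
$$F_{ij}^2\le2\sigma_{ij}F_{ij}+12\delta+8(\chi_i+\chi_j).$$
Multiply by $n^{-2}k_t^+(X_i,X_j)$ and sum over distinct anchors. Both $F_{ij}$ and $F_{ij}^2$ are sums of boundedly many products $f_ih_j$ with entries in $[-1,1]$. The first term on the right contributes at most $C\delta$, by Lemma 9 for $k_t^-$. The others contribute at most $C\delta$, by the bound on the excess degree. Thus
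$$\frac1{n^2}\sum k_t^+(X_i,X_j)F_{ij}^2\le C\delta .$$

Define $v(x)=v_{\iota(x)}$ on $\Omega$. We make three replacements, each at a cost of at most $C\delta$. First, $k_t^+$ becomes $K_\delta$, by Lemma 9. Second, for large $n$ the sum becomes $\iint_{\Omega^2}K_\delta F_v^2\,d\mu\,d\mu$, by (5) and the Lipschitz property of $K_\delta$. Third, $K_\delta$ becomes $k_0^+$, by Lemma 7. Hence $\int F_v^2\,d\mathfrak m\le C\delta$.

Let $\xi$ be the orthogonal projection of $v$ on $\mathfrak g$. Its coefficients are bounded, because $|v|\le1$. Lemma 8 and (5) give
$$\frac1n\sum_{\text{anchors}}|v_i-\xi(X_i)|^2\le C\delta .$$
Put $Y'=\exp(-s\xi)Y$. For anchors with $\chi_i=0$ we have $Y_i'-X_i=s(v_i-\xi(X_i))+O(s^2)$. By Chebyshev's inequality, the counts $N'$ associated with $Y'$ satisfy
$$N_\Omega'(s/(2L))\le C_2\delta\tag{8}$$
for some $C_2\ge1$.

*Step 4: descending the scales.* Choose $\gamma=\frac12\min(C_2^{-1},L^{-k})$, and then $\delta$ with $C_2\delta\le\delta_\gamma$. Enlarge $C_*$ so that
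$$C_3z(L^mt)\le\tfrac12\delta L^{-k(m+1)}\qquad(t\ge C_*/n,\ m\ge0).\tag{9}$$
Applying (7) to (8) gives $N'(s/2)\le\delta$. So Step 3 can be repeated at scale $s/2$.

Let $s_*$ be the least dyadic number with $\delta s_*\ge t_*$. If $\varepsilon\le s_*$, the theorem holds with $g=\mathrm{Id}$. Otherwise start from the dyadic $s\in[\varepsilon,2\varepsilon)$, where $N(s)=0$, and iterate down to $s_*$.

The corrections are bounded by a geometric series, so every partial product is within $C\varepsilon$ of the identity. For small $\varepsilon_*$, (1) shows that every iterate is a $2\eta$-realization, and all its errors are at most $C\varepsilon\le t_0$. This justifies each use of Steps 2 and 3. We end with a configuration $gY$ for which $N(s_*)\le\delta$.

*Step 5: tails.* For this configuration, (7) and (9) give $N(L^ms_*)\le\delta L^{-km}$ by induction on $m$. Beyond the scale $t_0$ the count is zero. Thus $N(t)\le C(s_*/t)^k$ for all $t$. Since $k\ge3$, integration gives $\|gY-X\|_I\le Cs_*$.

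Now take a dyadic $t\ge s_*$ of order $s_*^{k/(k+1)}$, large enough that $N(t)<c_0t$. If $t>t_0$, all errors are at most $t$. Otherwise $z(t)<1/n$ for large $n$, so every node in $D$ is $t$-regular, and (6) rules out any error above $Lt$. As $s_*\le C(\eta+1/n)$, the theorem follows. ∎

**Proof of Proposition 11.** The inverse of $d_W$ is Hölder continuous. Hoeffding's inequality therefore gives $\max_i|\hat r_i-\max(|X_i|,\tau)|\le n^{-c}$ w.h.p., and $I$ is admissible. Define
$$P(x,y)=\mathbf 1\{q(x,y)\ge0\}-w_0\big(\tau/(|x||y|)\big).$$
Since $w_0$ is Hölder continuous, w.h.p. $|\hat P_{ij}-P(X_i,X_j)|\le n^{-c_2}$ for all $i\ne j$, for some $c_2\in(0,1/3]$.

By (A3), the operator $P$ annihilates radial functions. On radial multiples of a harmonic of degree $l\ge1$, it acts through the radial kernel $T_l(r,s)=w_l(\tau/(rs))$, which is supported in $(\tau,1]^2$.

The kernel $T_1$ is nonnegative, and the kernel of its square is positive on $(\tau,1]^2$. By (A4) applied to the square, $\Lambda=\|T_1\|$ is a simple eigenvalue of $T_1$, and all others have smaller modulus. Its normalized eigenfunction $\varphi$ is continuous and positive on $(\tau,1]$. If $l\ge2$ and $f$ is a unit eigenfunction of $T_l$ with nonzero eigenvalue, then (A3) gives
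$$|\langle f,T_lf\rangle|<\langle|f|,T_1|f|\rangle\le\Lambda .$$
As $P$ is compact, its spectrum apart from $\Lambda$ is bounded in modulus by some $\Lambda'\in(0,\Lambda)$. Since $|P|\le1$, the iterated kernels satisfy, uniformly on $D^2$ and for $m\ge2$,
$$P^{(m)}(r\theta,s\theta')=d\,\Lambda^m\varphi(r)\varphi(s)\langle\theta,\theta'\rangle+O(\Lambda'^{\,m}).$$

By Hoeffding's inequality, w.h.p. the average $n^{-1}\sum_lP(X_i,X_l)P^{(m)}(X_l,X_j)$ is within $n^{-1/3}$ of $P^{(m+1)}(X_i,X_j)$ for all $i,j,m\le n$. All entries of $\hat P$ and all kernels $P^{(m)}$ are bounded by one. Induction then gives
$$\max_{i,j}\big|n^{1-m}(\hat P^m)_{ij}-P^{(m)}(X_i,X_j)\big|\le Cmn^{-c_2}\qquad(2\le m\le n).$$
Take $m=\lceil c\log n\rceil$ with $c$ so small that $\Lambda^{-m}\le Cn^{c_2/2}$. Writing $\theta_i=X_i/|X_i|$, we get $\hat c_{ij}=\langle\theta_i,\theta_j\rangle+O(n^{-c_3})$ uniformly on $I^2$, for some $c_3\in(0,1/d]$.

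W.h.p. each coordinate vector is within $n^{-1/d}$ of the direction of an anchor. So the selected directions $\theta_{i_1},\dots,\theta_{i_d}$ have Gram matrix $\mathrm{Id}+O(n^{-c_3})$, and lie within $O(n^{-c_3})$ of an orthonormal basis. The claim follows for any $\kappa\le1/8$ with $2\kappa<c_3$. ∎

**Proof of Theorem 4.** Work on the events of Proposition 11 and Theorem 10, with $\alpha$ arbitrary. Suppose $\max_i|Y_i^m-g^{(m)}X_i|\le\varepsilon_m$ for some $g^{(m)}$ of size $O(\varepsilon_0)$. This holds for $m=0$ with $g^{(0)}=Q$.

By (1), the configuration $g^{(m)}X$ is feasible for (4). Any solution $Y^{m+1}$ is a $(d+1)\varepsilon_m^2$-realization, and lies within $C\varepsilon_0$ of $QX$. Apply Theorem 10 to $Q^{-1}Y^{m+1}$. While $\varepsilon_m>n^{-1/2}$, it provides $g^{(m+1)}$ of size $O(\varepsilon_0)$ with
$$\max_i|Y_i^{m+1}-g^{(m+1)}X_i|\le C\varepsilon_m^{3/2}\le\varepsilon_{m+1}$$
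for large $n$. After a bounded number of steps, the last program returns a $(d+1)/n$-realization. One more application of Theorem 10 gives both error bounds, with $g$ of size $O(n^{-2\kappa})$. ∎

**Proof of Proposition 12 for $\nu\ge3/2$.** Direct differentiation gives
$$\operatorname{div}(p\,\xi_b)=\langle b,x\rangle S(|x|)\,p .\tag{10}$$
Integration by parts and rotation invariance yield $\int D\psi\,\xi_b\,d\mu=-Jb$. We also have $\|\psi\|_{C^2}\le C\epsilon^{-3}=Cn^{\kappa/2}$. Near the boundary, $S^2p\asymp(1-|x|)^{a-3}$. So $J\asymp\log n$ if $a=2$, and $J\to\mathcal I_\rho\in(0,\infty)$ if $a>2$.

The vector $\bar\zeta=(nJ)^{-1}\sum_{i\le n}\psi(X_i)$ is centred, and $\mathbb E|\bar\zeta|^2\le d/(nJ)\le Cr_n^2$. If $a>2$, then $\psi\to xS(|x|)\mathbf 1\{|x|>\rho\}$ in $L^2(\mu)$, so $\sqrt n\,\bar\zeta\Rightarrow N(0,\mathcal I_\rho^{-1}\mathrm{Id})$.

Suppose the current configuration is $Qg_\beta\tilde X$, with $|\beta|=O_P(n^{-\kappa})$. The map $\psi$ commutes with $Q$, and both $\psi$ and $D\psi$ vanish at $X_i$ for $i\notin I$. Taylor's formula, Theorem 4 and Chebyshev's inequality give
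$$Q^{-1}b=\frac1{nJ}\sum_{i\in I}\psi(g_\beta\tilde X_i)=\bar\zeta-\beta+O_P\big(n^{\kappa/2}(|\beta|^2+|\beta|n^{-1/2}+n^{-1})\big).$$
The bound is uniform in $\beta$, since the fluctuating first-order term is linear in $\beta$. By (3), the updated configuration has boost
$$\beta'=\bar\zeta+O_P\big(n^{\kappa/2}(|\beta|^2+n^{-1})\big).$$
In particular $|\beta'|=O_P(n^{-1/2}+n^{-\kappa/2}|\beta|)$. After $\lceil1/\kappa\rceil$ steps the boost is $O_P(n^{-1/2})$. After one more it is $\bar\zeta+O_P(n^{-3/4})$. ∎

**Proof of Proposition 12 for $\nu<3/2$.** By Theorem 4, write $Y_j'=g'\tilde X_j'$, and put $e_j=|\tilde X_j'-X_j|$. Let $\mathcal E$ be the event that $I'$ is admissible, $g'$ has size at most $2n^{-\kappa}$, and $\sum_{j\in I'}e_j^2\le C_{\mathcal E}/n$. It depends only on the first $n_1$ points. For large $C_{\mathcal E}$ and $n$, its probability is arbitrarily close to one.

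*The error of a new point.* Let $i\in V''$ and $x=X_i$, with $|x|\ge\rho_1$. Put $z_i=g'^{-1}Z_i$, so that $|z_i|\le3$. Define
$$\ell(z)=\sum_{j\in I'}(-\sigma_{ij}q(z,\tilde X_j'))_+,\qquad\Delta(x)=\sum_{j\in I'}e_j\mathbf 1\{|q(x,X_j)|\le e_j\}.$$
By (1) and the minimality of $Z_i$, on $\mathcal E$ we have $\ell(z_i)\le2\ell(x)\le2\Delta(x)$.

Suppose that $x$ is $t$-regular with respect to the first $n_1$ points, and that $|z_i-x|>Lt$. Consider a witness $j$ for $(x,z_i-x)$. If $e_j>t$, it contributes at least $t$ to $\Delta(x)$. If $e_j\le t$, then $\sigma_{ij}q(z_i,\tilde X_j')\le t-c_0Lt+3t\le-t$, so it contributes at least $t$ to $\ell(z_i)$. Hence $c_0n_1t^2\le3\Delta(x)$.

The direction of $X_i$ is uniform and independent of its norm and of the first $n_1$ points. By Lemma 6(a), the average of $\Delta(x)$ over this direction is at most $C\sum_je_j^2$. Markov's inequality and the bound on irregular points give
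$$\mathbb P\big(\mathcal E,\ |z_i-X_i|>t\ \big|\ |X_i|\big)\le C(nt)^{-2}.$$
This holds first for $t\le Lc_0$, and then for all $t$ because $|z_i-X_i|\le4$.

The depth $1-|X_i|$ has density at most $Cu^{a-1}$, and $|V''|r_n^a\asymp1$. Consider the event that $\mathcal E$ holds and some $i\in V''$ with $|X_i|\ge\rho_1$ has $|z_i-X_i|>1-|X_i|+Br_n$. Its probability is at most
$$\frac{C|V''|}{n^2}\int_0^\infty\frac{u^{a-1}\,du}{(u+Br_n)^2}\le\frac{CB^{a-2}}{(nr_n)^2}\le CB^{a-2}.$$
This tends to zero as $B\to\infty$, because $a<2$. So, uniformly over these nodes,
$$|z_i-X_i|\le1-|X_i|+O_P(r_n),\qquad\text{and hence}\qquad|z_i|\le1+O_P(r_n).\tag{11}$$

*The enclosing ball.* W.h.p. the nodes used in step 3 all have $|X_i|\ge\rho_1$, and they include every $i\in V''$ with $|X_i|\ge(1+\rho_2)/2$. Some $b\in\mathcal B$ makes the size of $g_bg'$ at most $C/n$. By (11), the minimum in step 3 is at most $1+O_P(r_n)$.

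Write $g_{b'}g'=Q'g_{\beta'}$, where $|\beta'|=O(n^{-\kappa})$. Cover the sphere by finitely many caps of diameter $1/2$. Since $|V''|r_n^a\asymp1$, each cap contains the direction of a node of $V''$ with depth $O_P(r_n)$. Take such a node $i$ in a cap containing $-\beta'/|\beta'|$, so that $\langle\beta',X_i\rangle\le-|\beta'|/2$. By (2) and (11),
$$|g_{b'}Z_i|^2=|X_i|^2-2\langle\beta',X_i\rangle\Big(\frac{|X_i|^2}\tau-1\Big)+O(|\beta'|^2)+O_P(r_n)\ge1+c|\beta'|-O_P(r_n).$$
Thus $|\beta'|=O_P(r_n)$. The numbers $|g_{b'}Y_j'|^2$ therefore estimate $|X_j|^2$ with root mean square error $O_P(r_n)$.

*Transfer to the full graph.* Write $g_{\hat b}g=Qg_\beta$, with $g$ from Theorem 4. Compare $\hat b$ with a grid point $b$ for which $g_bg$ has size $O(1/n)$. The triangle inequality gives
$$\frac1n\sum_{j\le n_1,\ j\in V_\rho}\big(|g_\beta X_j|^2-|X_j|^2\big)^2=O_P(r_n^2).$$
By (2) and the law of large numbers for the matrices $\Gamma(X_j,X_j)\Gamma(X_j,X_j)^T$, the left side is at least $c|\beta|^2$ w.h.p. ∎

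**Proof of Theorems 3(i) and 5(i).** By Theorem 4 and Proposition 12, $\|\hat X-Qg_\beta X\|_I=O_P(1/n)$ with $|\beta|=O_P(r_n)$. This gives the root mean square bounds. When $\nu>1/2$, choose $k$ with $n^{-k/(k+1)}\le r_n$ to obtain the uniform bound. Theorem 5(i) follows from (2), with $\zeta_n=\sqrt n\,\beta$. ∎

**Proof of Theorem 3(ii).** We construct maps $\Phi_s$, $s>0$, on configurations with two properties.

(a) The quantity
$$\epsilon(s)=\limsup_n\big[d_{TV}(\Phi_sX,X)+\mathbb P(A(\Phi_sX)\ne A(X))\big]$$
tends to zero as $s\to0$.

(b) Almost surely $\vartheta(\Phi_sX)=\vartheta(X)+sr_n(\dot\vartheta+o(1))$, where $\dot\vartheta=\dot\vartheta(X_1,X_2)\ne0$.

If $\nu\le1/2$, let $\Phi_s$ multiply $X_1$ by $1+s/n$. Then (b) holds with $\dot\vartheta=\vartheta$. The total variation term vanishes, by continuity of dilations in $L^1$. Given $|X_1|=r\ne\tau$, the probability that the graph changes is at most
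$$n\big(d_W(r+rs/n)-d_W(r)\big)\longrightarrow sr\,d_W'(r),$$
where $d_W=0$ on $[0,\tau]$. Truncating this bound at one and using dominated convergence proves (a).

If $\nu>1/2$, let $\Phi_s$ apply $g_b$ to every point, where $b=sr_ne$ for a fixed unit vector $e$. The graph is unchanged by (1), and (b) follows from (2). Let $p_b$ be the density of $g_bX_1$, and put $u=1-|x|^2$. The map $g_{-b}$ changes $u$ by $O(|b|)$ and has Jacobian $1+O(|b|)$. Hence
$$|\sqrt{p_b}-\sqrt p|\le\begin{cases}C|b|^{(a-1)/2},&|u|\le C|b|,\\ C|b|\,u^{(a-3)/2},&u>C|b|,\end{cases}$$
and the difference vanishes elsewhere. Therefore
$$n\int(\sqrt{p_b}-\sqrt p)^2\le Cn\Big(|b|^a+|b|^2\int_{|b|}^1u^{a-3}\,du\Big)\le Cs^{\min(a,2)}+o(1).$$
Squared Hellinger distance is subadditive over products and controls total variation. This proves (a).

Now fix an integer $N$, and let $E_j=\{|T(A(X))-\vartheta(\Phi_{js}X)|\le cr_n\}$ for $0\le j\le N$. By (a), $\mathbb P(E_j)\ge\mathbb P(E_0)-\epsilon(js)-o(1)$, uniformly in $T$. By (b), the events $E_1,\dots,E_N$ are disjoint outside a set of probability at most $\mathbb P(|\dot\vartheta|\le3c/s)+o(1)$. Thus
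$$\limsup_n\sup_T\mathbb P(E_0)\le\frac1N+\max_{1\le j\le N}\epsilon(js)+\mathbb P(|\dot\vartheta|\le3c/s).$$
Choose $N$ large, then $s$ small, then $c$ small.

By exchangeability, the same bound holds for every node. So the expected number of norms estimated within $cr_n$ is at most $(\alpha+o(1))n$. Put $m_\rho=\mu(|x|\ge\rho)$. If $E_{\rm norm}\le\frac12c\sqrt{m_\rho}\,r_n$, that number is at least $|V_\rho|-m_\rho n/4$, which exceeds $m_\rho n/2$ w.h.p. By Markov's inequality, this event has probability at most $2\alpha/m_\rho+o(1)$. The argument for $E_{\rm Gram}$ is the same, with pairs and $m_\rho^2$. As $\alpha$ was arbitrary, the proof is complete. ∎

**Proof of Theorem 5(ii).** Since $a>2$, $\sqrt p$ belongs to $H^1(\mathbb R^d)$. So the laws of $g_bX_1$ are differentiable in quadratic mean at $b=0$. By (10), the score is $-xS(|x|)$.

Fix $\tau'\in(0,\tau)$. Put $X_j'=g_bX_j$ and $O_j=X_j'\mathbf 1\{|X_j'|>\tau'\}$. Differentiability in quadratic mean passes to a statistic, whose score is the conditional expectation of the original score [10]. By symmetry this expectation vanishes on $\{O_j=0\}$. The information in $O_j$ is therefore $\mathcal I_{\tau'}\mathrm{Id}$.

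Take $b=\beta/\sqrt n$. For large $n$, nodes with $|X_j'|\le\tau'$ are isolated, so
$$A(X)=A(X')=A(X_1',X_2',O_3,\dots,O_n).$$
The pair $(X_1',X_2')$ is independent of $O_3,\dots,O_n$, and its law tends to $\mu\otimes\mu$ in total variation. By (2),
$$\langle X_1,X_2\rangle=\langle X_1',X_2'\rangle-n^{-1/2}\langle\beta,\Gamma(X_1',X_2')\rangle+O(1/n).$$
Define $T_n^{x,y}=\sqrt n\,\big(T(A(x,y,O_3,\dots,O_n))-\langle x,y\rangle\big)$. For every $\beta$ and every $t'>t$, the probability on the left of the theorem is at most
$$\iint_{|x|,|y|\ge\rho}\mathbb P_{\beta/\sqrt n}\big(|T_n^{x,y}+\langle\beta,\Gamma(x,y)\rangle|\le t'\big)\,d\mu(x)\,d\mu(y)+o(1).$$
Average over $\beta\sim N(0,v\,\mathrm{Id})$, use the reverse Fatou lemma, and apply (A5) for each $(x,y)$. Letting $v\to\infty$, $\tau'\uparrow\tau$ and $t'\downarrow t$ gives the stated bound. ∎
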